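# Framelet Based Deconvolution with Vanishing Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cai and Shen proved that two framelet based deconvolution algorithms converge in norm in $\ell_2(\mathbb Z)$ when the thresholds are bounded away from zero. We study when this bound can be dropped, for real finitely supported masks and a positive balancing parameter. If the kernel is a low pass filter whose symbol has only simple zeros, or only a double zero at $\pi$, both algorithms converge in norm for arbitrary nonnegative thresholds, provided a minimizer exists. For the B-spline framelets of order $m$, with the refinement mask as kernel and with soft-thresholding, this conclusion holds if and only if $m\le2$. For every kernel and an $\ell_p$ penalty with $1\le p<2$, the uniform bound can be relaxed to one that decays like $2^{j(1-p/2)}$ as the level $j$ tends to $-\infty$.

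*Mathematics subject classification:* 65T60, 90C25, 94A08.

*Key words:* Framelet, deconvolution, tight frame, soft-thresholding, strong convergence.

## 1. Introduction

We consider the recovery of $v\in\ell_2(\mathbb Z)$ from
$$c=h*v+\epsilon, \tag{1.1}$$
where $h$ is a known kernel and $\epsilon\in\ell_2(\mathbb Z)$ is noise. In the framelet based approach, $h$ is one of the masks of a tight frame built by the unitary extension principle of [18]. The data then give some of the frame coefficients of $v$, and the others are found by iterated thresholding.

This approach was developed in [6, 7] for high-resolution image reconstruction and in [3] for infrared imaging, and it was analyzed in [5]. Cai and Shen [4] formulated two algorithms that unify these works, and identified them as forward-backward splitting iterations [9]. Their main results, Theorems 4.2 and 4.3 of [4], state that both algorithms converge in norm. The proofs use
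$$\inf_{\ell,j,k}\lambda_{\ell,j,k}>0, \tag{1.2}$$
where $\lambda_{\ell,j,k}$ is the threshold in band $\ell$, level $j<0$ and position $k$. This condition is restrictive. It excludes unpenalized bands. It also excludes thresholds proportional to the standard deviation of white noise, which decays at least like $2^{j/2}$.

There are several results on the strong convergence of thresholding iterations for general operators. The first is due to Daubechies, Defrise and De Mol [10], and it was extended to proximal thresholders in [8]. Linear convergence of soft-thresholding was proved in [2] under additional assumptions, and in [13] for every bounded operator. All of these results use a lower bound on the penalty that is uniform in the index. For general convex penalties, forward-backward splitting may converge only weakly, by the example of Hundal [15]; see [1] for recent examples.

In this paper, we use the convolution structure in place of (1.2). We assume that the masks are real and finitely supported, that the exponent of the penalty satisfies $1\le p<2$, and that the balancing parameter $\mu$ of the second algorithm is positive. For both algorithms we prove the following.

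1. Let $h$ be the low pass mask. Suppose that all zeros of $\widehat h$ are simple, or that its only zero is a double zero at $\pi$. Then the iterates converge in norm for **arbitrary nonnegative thresholds**, whenever a minimizer exists (Theorems 4.3 and 4.4). The existence of a minimizer is also necessary for convergence.
2. Let $p=1$, and let $h$ be a low pass mask whose symbol vanishes only at $\pi$, with multiplicity $m$. The conclusion of item 1 holds for all framelet systems containing $h$ **if and only if $m\le2$**. The same criterion applies to the B-spline systems alone (Theorem 5.1 and Corollary 5.1).
3. For every kernel, low pass or high pass, (1.2) can be relaxed to $\lambda_{\ell,j,k}\ge\lambda2^{j(1-p/2)}$ with $\lambda>0$. For a low pass kernel, a positive lower bound on the finest level is enough (Theorem 4.2). For arbitrary thresholds, the signals converge uniformly at an algebraic rate whenever a minimizer exists (Theorem 4.1).

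Item 1 covers box kernels of even length and the kernel $\frac14[1,2,1]$. We do not decide norm convergence with arbitrary thresholds for high pass kernels, or for kernels with several zeros of which one is multiple.

Several tools are borrowed. The summation argument in Lemma 4.1 is standard; see [11]. The passage from convergence of the penalty to convergence in norm in Theorem 4.2 is as in [14]. The proof for simple zeros combines a cutoff estimate in the style of Gaffney [12] with a Nash type inequality. The proof for a double zero uses a functional of the logarithm of the amplitude, in the spirit of Nash [17], and a discrete form of the pointwise Landau inequality of [16]. The counterexample uses Hundal's idea of turning a vector through many small angles. The difficulty is to produce this motion with fixed filters and soft-thresholding.

Section 2 recalls framelets, and Section 3 states the algorithms. Section 4 proves the convergence results. Section 5 treats zeros of multiplicity at least three.

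## 2. Framelets

Let $h_0,\dots,h_r$ be real, nonzero, finitely supported masks with symbols $\widehat{h_\ell}(\omega)=\sum_kh_\ell[k]e^{-ik\omega}$. We assume that $\widehat{h_0}(0)=1$ and that the unitary extension principle (UEP) holds:
$$\sum_{\ell=0}^r|\widehat{h_\ell}(\omega)|^2=1,\qquad \sum_{\ell=0}^r\widehat{h_\ell}(\omega)\overline{\widehat{h_\ell}(\omega+\pi)}=0. \tag{2.1}$$
It follows that $|\widehat{h_\ell}(\omega)|^2+|\widehat{h_\ell}(\omega+\pi)|^2\le1$, and hence $\widehat{h_0}(\pi)=0$. Zeros of symbols are always taken on $\mathbb R/2\pi\mathbb Z$. The B-spline system of order $m$ of [18] is, up to shifts and signs,
$$\widehat{h_\ell}(\omega)=\binom m\ell^{1/2}\Big(\frac{1+e^{-i\omega}}2\Big)^{m-\ell}\Big(\frac{1-e^{-i\omega}}2\Big)^{\ell},\qquad 0\le\ell\le m. \tag{2.2}$$

Let $H_\ell$ denote convolution with $h_\ell$. Put $\Theta=\{(\ell,j,k):1\le\ell\le r,\ j<0,\ k\in\mathbb Z\}$ and $\mathscr H=\ell_2(\Theta)$. All spaces are real, and $\|\cdot\|$ is the $\ell_2$ norm. The decomposition operator $\mathcal A:\ell_2(\mathbb Z)\to\mathscr H$ acts in band $(\ell,j)$ as the convolution with symbol
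$$\widehat{h_\ell}(2^{-j-1}\omega)\prod_{t=0}^{-j-2}\widehat{h_0}(2^t\omega).$$
It satisfies $\mathcal A^*\mathcal A=I$; see [5].

We write $u=(u^0,u^1,\dots,u^r)\in\mathscr H$. Here $u^0$ collects all levels $j\le-2$, and $u^\ell$ is band $\ell$ of level $-1$. Then
$$\mathcal Av=(\mathcal A'H_0v,\ H_1v,\dots,H_rv). \tag{2.3}$$
The operator $\mathcal A'$ applies $\mathcal A$ to the even and odd subsequences, so it is also an isometry.

**Lemma 2.1.** *(a) For $1\le p\le2$ and $u\in\mathscr H$,*
$$\|\mathcal A^*u\|^p\le\sum_\Theta2^{j(1-p/2)}|u_{\ell,j,k}|^p.$$
*(b) If all zeros of $\widehat{h_s}$ have multiplicity at most $m$, where $m\ge1$, then*
$$\|w\|_\infty\le C\|w\|^{1-\frac1{2m}}\|H_sw\|^{\frac1{2m}},\qquad w\in\ell_2(\mathbb Z).$$

*Proof.* (a) For a $2\pi$-periodic function $G\ge0$, the inequality after (2.1) gives
$$\int_{-\pi}^\pi|\widehat{h_\ell}(\omega)|^2G(2\omega)\,d\omega\le\frac12\int_{-\pi}^\pi G(\omega)\,d\omega.$$
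By induction, each row of $\mathcal A$ at level $j$ has norm at most $2^{j/2}$. This proves (a) for $p=1$, and the case $p=2$ is clear. Write $u_{\ell,j,k}=2^{j/2}y_{\ell,j,k}$ and give the index $(\ell,j,k)$ the measure $2^j$. The right side of (a) is then $\|y\|_{L_p}^p$, and the Riesz–Thorin theorem applies.

(b) Split $\int|\widehat w|$ according to whether the distance to the zeros of $\widehat{h_s}$ is less than $\tau\le1$. The Cauchy–Schwarz inequality gives $\|w\|_\infty\le C(\tau^{1/2}\|w\|+\tau^{1/2-m}\|H_sw\|)$. For $w\ne0$, take $\tau^m=\|H_sw\|/\|w\|$. □

## 3. Problem Formulation and Algorithms

### 3.1. Modeling and Algorithms

Let $h=h_s$ in (1.1), and fix $1\le p<2$. Let $\lambda_\iota\ge0$, $\iota\in\Theta$, be the thresholds. The thresholding operator is
$$\mathcal T^px=\arg\min_{y\in\mathscr H}\Big\{\|x-y\|^2+\sum_\iota\lambda_\iota|y_\iota|^p\Big\}.$$

If $s\ne0$, let $\Gamma_s$ be band $s$ of level $-1$, and let $\mathbf k_s$ equal $c$ there and zero elsewhere. If $s=0$, let $\Gamma_0$ consist of the levels $j\le-2$, and let $\mathbf k_0=(\mathcal A'c,0,\dots,0)$. Denote by $\mathcal P_\Gamma$ the coordinate projection onto an index set $\Gamma$, and put $\mathscr C=\{x\in\mathscr H:\mathcal P_{\Gamma_s}x=\mathcal T^p\mathbf k_s\}$. The algorithms of [4] are the following.

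**Algorithm 3.1.** Choose $\tilde v_0\in\mathscr C$ and iterate
$$\tilde v_{n+1}=\mathcal T^p\big[\mathbf k_s+(I-\mathcal P_{\Gamma_s})\mathcal A\mathcal A^*\tilde v_n\big].$$

**Algorithm 3.2.** Fix $\mu>0$ and $0<\delta<2/\max\{1,\mu\}$. Choose $\tilde v_0\in\mathscr H$ and iterate
$$\tilde v_{n+1}=\mathcal T^p\big[\tilde v_n-\mu\delta(I-\mathcal A\mathcal A^*)\tilde v_n+\delta\mathcal AH_s^*(c-H_s\mathcal A^*\tilde v_n)\big].$$

The signals are $v_n=\mathcal A^*\tilde v_n$. In [4], Algorithm 3.1 starts from a signal. Its first step produces an element of $\mathscr C$, and the starting signal $\mathcal A^*\tilde v_0$ reproduces the sequence above. The two formulations are therefore equivalent.

We treat both algorithms together. Put
$$F(x)=F_2(x)+\frac1\delta\sum_\iota g_\iota(x_\iota),\qquad F_2(x)=\mu\|(I-\mathcal A\mathcal A^*)x\|^2+\nu\|H_s\mathcal A^*x-c\|^2.$$
For Algorithm 3.2, take $\nu=1$ and $g_\iota=\lambda_\iota|\cdot|^p$. For Algorithm 3.1, take $\nu=0$ and $\mu=\delta=1$. In that case $g_\iota=\lambda_\iota|\cdot|^p$ off $\Gamma_s$, while on $\Gamma_s$ it is the convex indicator function of the point $(\mathcal T^p\mathbf k_s)_\iota$. Up to an additive constant, these are the cost functionals of [4]. In both cases
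$$\tilde v_{n+1}=\arg\min_x\Big\{\big\|x-\tilde v_n+\tfrac\delta2\nabla F_2(\tilde v_n)\big\|^2+\sum_\iota g_\iota(x_\iota)\Big\}. \tag{3.1}$$

### 3.2. The Error Iteration

Let
$$Q=\mu(I-\mathcal A\mathcal A^*)+\nu\mathcal AH_s^*H_s\mathcal A^*,\qquad q(u)=\langle Qu,u\rangle.$$
The two terms of $Q$ act on orthogonal subspaces, so $\delta\|Q\|<2$. Call $u\in\mathscr H$ *admissible* if, in the case of Algorithm 3.1, it vanishes on $\Gamma_s$. For admissible $u$ and $w=\mathcal A^*u$,
$$\|u-\mathcal Aw\|^2+\|H_sw\|^2\le Cq(u). \tag{3.2}$$
This is immediate for Algorithm 3.2. For Algorithm 3.1, use $\|H_sw\|=\|\mathcal P_{\Gamma_s}(\mathcal Aw-u)\|$.

A point $\tilde v$ minimizes $F$ if and only if $\gamma=-\frac\delta2\nabla F_2(\tilde v)$ satisfies
$$2\gamma_\iota\in\partial g_\iota(\tilde v_\iota)\qquad\text{for all }\iota. \tag{3.3}$$
This is also the condition for $\tilde v$ to be a fixed point of (3.1). Hence a norm limit of the iterates is always a minimizer.

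Suppose that a minimizer $\tilde v$ exists, and put $v=\mathcal A^*\tilde v$. Define
$$D_\iota(t)=g_\iota(\tilde v_\iota+t)-g_\iota(\tilde v_\iota)-2\gamma_\iota t\ \ge0.$$
Then
$$E(u):=F(\tilde v+u)-F(\tilde v)=q(u)+\frac1\delta\sum_\iota D_\iota(u_\iota). \tag{3.4}$$
Let $u_n=\tilde v_n-\tilde v$ and $w_n=\mathcal A^*u_n=v_n-v$. Every $u_n$ is admissible, and (3.1) becomes
$$u_{n+1}=u_n-\delta Qu_n-f_n,\qquad 2f_{n,\iota}\in\partial D_\iota(u_{n+1,\iota}). \tag{3.5}$$
Since $D_\iota$ is convex and $D_\iota(0)=0$,
$$2f_{n,\iota}u_{n+1,\iota}\ge D_\iota(u_{n+1,\iota})\ge0. \tag{3.6}$$

## 4. Analysis of Algorithms

All statements in this section apply to both algorithms. Unless stated otherwise, $C$ depends only on the masks, on $\mu$ and $\delta$, and on an upper bound for $\|u_0\|$.

### 4.1. Convergence Analysis for General Kernels

Define
$$d_n=q(u_n)+q(u_{n+1})+\|f_n\|^2+\langle f_n,u_{n+1}\rangle.$$

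**Lemma 4.1.** *Suppose that $F$ has a minimizer. Then:*

*(a) $\|f_n\|\le\|u_n\|$, $\|u_{n+1}\|\le\|u_n\|$, $\|u_{n+1}-u_n\|^2\le Cd_n$, and $\sum_{n\ge0}d_n\le C$.*

*(b) $nE(u_n)\le C$ for $n\ge1$, $nE(u_n)\to0$, and $\sum_{n\ge1}n\|u_{n+1}-u_n\|^2\le C$.*

*Proof.* By (3.5) and $\|Qu\|^2\le\|Q\|q(u)$,
$$\|u_{n+1}\|^2+2\langle f_n,u_{n+1}\rangle+\|f_n\|^2=\|u_n-\delta Qu_n\|^2\le\|u_n\|^2-\delta(2-\delta\|Q\|)q(u_n).$$
Together with (3.5) and (3.6), this gives (a).

By (3.4) and (3.6), $E(u_{n+1})\le Cd_n$. For $n\ge1$, the subgradient inequality for $D_\iota$ gives
$$E(u_n)-E(u_{n+1})\ge\frac2\delta\langle\delta Qu_n+f_n,u_n-u_{n+1}\rangle-q(u_n-u_{n+1})\ge\Big(\frac2\delta-\|Q\|\Big)\|u_n-u_{n+1}\|^2.$$
Thus $E(u_n)$, $n\ge1$, is nonincreasing and has sum at most $C$. This proves the first two claims of (b). Summation by parts proves the third. □

**Theorem 4.1.** *Suppose that $F$ has a minimizer, and that all zeros of $\widehat{h_s}$ have multiplicity at most $m$, where $m\ge1$. Then the minimizer is unique, $\tilde v_n\rightharpoonup\tilde v$, and*
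$$\|v_n-v\|_\infty=o(n^{-1/(4m)}).$$
*Moreover, $\tilde v_n\to\tilde v$ in norm if and only if $v_n\to v$ in norm.*

*Proof.* If $E(u)=0$, then $u$ is admissible and $q(u)=0$. Since $H_s$ is injective, (3.2) gives $u=0$.

By (3.2) and Lemma 4.1, both $\|H_sw_n\|$ and $\|u_n-\mathcal Aw_n\|$ are $o(n^{-1/2})$. The first estimate and Lemma 2.1(b) give the rate. The second gives the last assertion. It also shows that the bounded sequence $u_n$ tends to zero coordinatewise, because the rows of $\mathcal A$ are finitely supported. □

**Theorem 4.2.** *Suppose that, for some $\lambda>0$, one of the following holds:*

*(i) $\lambda_{\ell,j,k}\ge\lambda2^{j(1-p/2)}$ for all $(\ell,j,k)\in\Theta$;*

*(ii) $s=0$ and $\lambda_{\ell,-1,k}\ge\lambda$ for all $\ell$ and $k$.*

*Then $F$ has a unique minimizer, and the iterates converge to it in norm.*

*Proof.* Put $\|x\|_\lambda^p=\sum_\iota\lambda_\iota|x_\iota|^p$, omitting $\Gamma_s$ for Algorithm 3.1. We claim that, for admissible $u$,
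$$\|u\|\le C\big(\|u\|_\lambda+q(u)^{1/2}\big), \tag{4.1}$$
where $C$ also depends on $\lambda$ and $p$. In case (i), this follows from (3.2) and Lemma 2.1(a). In case (ii), (2.3) and (3.2) give $\|u^0\|\le Cq(u)^{1/2}$, and the $\ell_2$ norm of level $-1$ is at most its $\ell_p$ norm.

Fix $x_0$ with $F(x_0)<\infty$. Since $q(x-x_0)^{1/2}\le F_2(x)^{1/2}+F_2(x_0)^{1/2}$, (4.1) shows that $F$ has bounded sublevel sets. As $F$ is convex and lower semicontinuous, it has a minimizer.

By Lemma 4.1, $F(\tilde v_n)\to F(\tilde v)$ and $q(u_n)\to0$. The latter implies $F_2(\tilde v_n)\to F_2(\tilde v)$, so $\|\tilde v_n\|_\lambda\to\|\tilde v\|_\lambda$. In a weighted $\ell_p$ space, coordinatewise convergence and convergence of the norms imply norm convergence. Hence $\|u_n\|_\lambda\to0$, and (4.1) completes the proof. □

### 4.2. Convergence Analysis for Simple Zeros

From now on $s=0$. Without a lower bound on the thresholds, our main information about $f_n$ is the sign condition (3.6). It controls the change of $w_n$ in any direction whose coefficients are dominated by those of $w_{n+1}$.

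**Lemma 4.2.** *Suppose that $F$ has a minimizer. For every $y\in\ell_2(\mathbb Z)$,*
$$\Big|\langle w_{n+1}-w_n,y\rangle+\sum_{\ell=1}^r\langle f_n^\ell,H_\ell y\rangle\Big|\le Cd_n^{1/2}\|H_0y\|. \tag{4.2}$$
*If $e\in\ell_2(\mathbb Z)$ and $|H_\ell y|\le2|H_\ell w_{n+1}|+e$ pointwise for $0\le\ell\le r$, then*
$$|\langle w_{n+1}-w_n,y\rangle|\le C\big(d_n+d_n^{1/2}\|e\|\big). \tag{4.3}$$

*Proof.* Applying $\mathcal A^*$ to (3.5) gives $w_{n+1}-w_n=-\delta\nu H_0^*H_0w_n-\mathcal A^*f_n$. By (2.3), the left side of (4.2) equals
$$\big|\delta\nu\langle H_0w_n,H_0y\rangle+\langle f_n^0,\mathcal A'H_0y\rangle\big|.$$
So (4.2) follows from (3.2).

Under the additional hypothesis, $\|H_0y\|\le Cd_n^{1/2}+\|e\|$. For $\ell\ge1$, (3.6) gives
$$|\langle f_n^\ell,H_\ell y\rangle|\le2\langle f_n^\ell,u_{n+1}^\ell\rangle+\|f_n^\ell\|\big(2\|u_{n+1}^\ell-H_\ell w_{n+1}\|+\|e\|\big).$$
Now (3.2) yields (4.3). □

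**Theorem 4.3.** *Let $s=0$, and suppose that all zeros of $\widehat{h_0}$ are simple. For arbitrary nonnegative thresholds, if $F$ has a minimizer, then the iterates converge to it in norm.*

*Proof.* Fix $1\le n_0<T$. Put $R=\sqrt T$, $\chi_R[k]=\min\{1,|k|/R\}$, and
$$\Psi_R(w)=\frac12\sum_k\chi_R[k]\,w[k]^2.$$
The masks are finitely supported, so $\|H_\ell(\chi_Rw)-\chi_RH_\ell w\|\le C\|w\|/R$. Therefore (4.3) applies to $y=\chi_Rw_{n+1}$ with $\|e\|\le C/R$. By convexity,
$$\Psi_R(w_{n+1})-\Psi_R(w_n)\le\langle w_{n+1}-w_n,y\rangle\le C\big(d_n+d_n^{1/2}/R\big).$$
Let $\varepsilon=\sum_{n\ge n_0}d_n$. Summing over $n_0\le n<T$ and using the Cauchy–Schwarz inequality, we obtain
$$\|w_T\|^2\le(2R+1)\|w_T\|_\infty^2+2\Psi_R(w_{n_0})+C(\varepsilon+\varepsilon^{1/2}).$$
As $T\to\infty$, the first term tends to zero by Theorem 4.1 with $m=1$. The second tends to zero by dominated convergence. Finally, $\varepsilon\to0$ as $n_0\to\infty$. Hence $w_T\to0$, and Theorem 4.1 finishes the proof. □

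### 4.3. Convergence Analysis for a Double Zero

Suppose that $\pi$ is the only zero of $\widehat{h_0}$, with multiplicity $m$. Let $(\mathcal Jv)[k]=(-1)^kv[k]$, and apply $\mathcal J$ to the signals, the data and each band of level $-1$. Thresholding commutes with changes of sign. We therefore obtain the same algorithms, with $\widehat{h_\ell}(\omega)$ replaced by $\widehat{h_\ell}(\omega+\pi)$ and $\mathcal A'$ replaced by the isometry $\mathcal A'\mathcal J$ in (2.3). The estimates above are unchanged.

In the proofs of this subsection and of Section 5 we work in these variables, so **the zero is at the origin**. With $\Delta y[k]=y[k+1]-y[k]$, we then have
$$C^{-1}\|\Delta^my\|\le\|H_0y\|\le C\|\Delta^my\|,\qquad \operatorname{ran}H_0^*=\operatorname{ran}\Delta^m. \tag{4.4}$$

For $m=2$, the error may be spread over $n^{1/4}$ positions, while the cutoff above needs width $n^{1/2}$. We cut off in amplitude instead.

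Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,-2]$ and $1$ on $[-1,\infty)$. For large $\Lambda$, put
$$\phi(t)=t\,\chi(\Lambda^{-1}\log|t|),\qquad\phi(0)=0.$$
The sequence $\phi(w)$ may have large second differences where $w$ crosses zero steeply. The next two lemmas correct this.

**Lemma 4.3.** *For all sufficiently large $\Lambda$, there are $C^1$ functions $\phi_\tau$, $\tau\ge0$, with $\phi_\tau(t)=\phi(t)$ for $|t|\ge\tau$ and*
$$|\phi_\tau(t)|\le|t|,\qquad|\phi_\tau'|\le2,\qquad|\phi_\tau-\phi|\le C\tau/\Lambda,$$
$$|\phi_\tau(t+\xi)-\phi_\tau(t)-\phi_\tau'(t)\xi|\le C\min\{|\xi|,\ \xi^2/(\Lambda\tau)\}. \tag{4.5}$$
*For $\tau=0$, the minimum is read as $|\xi|$.*

*Proof.* Let $\rho(t)=|t|$ for $|t|\ge\tau$, and $\rho(t)=(t^2+\tau^2)/(2\tau)$ for $|t|<\tau$. Set $\phi_\tau(t)=t\chi(\Lambda^{-1}\log\rho(t))$, with $\phi_0=\phi$.

We have $\rho\ge\max\{|t|,\tau/2\}$, $|\rho'|\le1$, and $|\rho''|\le1/\rho$ almost everywhere. Differentiation gives $|\phi_\tau'|\le1+C/\Lambda$ and, for $\tau>0$, $|\phi_\tau''|\le C/(\Lambda\tau)$ almost everywhere. This proves (4.5). For $0<|t|<\tau$,
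$$|\phi_\tau(t)-\phi(t)|\le C\Lambda^{-1}|t|\log(\tau/|t|)\le C\tau/\Lambda.\qquad□$$

**Lemma 4.4.** *Let $R\ge1$ be an integer, and suppose that $\|w\|+R^2\|\Delta^2w\|\le B$. For all sufficiently large $\Lambda$, independently of $w$ and $R$, there are $y,e\in\ell_2(\mathbb Z)$ such that*
$$|H_\ell y|\le2|H_\ell w|+e\qquad(0\le\ell\le r),$$
$$\|y-\phi(w)\|\le\frac{CB}\Lambda,\qquad\|e\|\le C\Big(\|\Delta^2w\|+\frac B{\Lambda R^2}\Big).$$

*Proof.* Define
$$a[k]=\min_{J\ni k}\ \max_{l\in J}|w[l]|,\qquad y[k]=\phi_{a[k]}(w[k]),$$
where $J$ ranges over the sets of $R+1$ consecutive integers. Clearly $a\ge|w|$. Also,
$$a[k]^2\le\frac2{R+1}\sum_{l=k}^{k+R}w[l]^2+2R\sum_{l=k}^{k+R-1}(\Delta w[l])^2.$$
Sum over $k$ and use $\|\Delta w\|^2\le\|w\|\|\Delta^2w\|$. This gives $\|a\|\le CB$, and hence the bound on $y-\phi(w)$.

*Step 1: adjacent points.* Suppose that $|k-k'|=1$ and $a[k]<a[k']$. An optimal $J$ for $k$ does not contain $k'$. Shifting it by one towards $k'$ gives $a[k']\le\max\{a[k],|w[k']|\}$. Therefore $a[k']=|w[k']|$.

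Put $\tau[k]=\min\{a[k],a[k+1]\}$ and $b[k]=\phi'_{a[k]}(w[k])$. For $l\in\{k,k+1\}$, either $a[l]=\tau[k]$ or $|w[l]|=a[l]>\tau[k]$. In both cases,
$$y[l]=\phi_{\tau[k]}(w[l]),\qquad b[l]=\phi'_{\tau[k]}(w[l]).$$
Let
$$\eta[k]=\min\Big\{|\Delta w[k]|,\ \frac{(\Delta w[k])^2}{\Lambda\tau[k]}\Big\},$$
with the convention of Lemma 4.3. Then $|\Delta y|\le2|\Delta w|$, and (4.5) gives
$$\Delta y[k]=b[k]\Delta w[k]+O(\eta[k])=b[k+1]\Delta w[k]+O(\eta[k]). \tag{4.6}$$
Subtracting consecutive identities, we get $\Delta^2y[k]=b[k+1]\Delta^2w[k]+O(\eta[k]+\eta[k+1])$. Thus
$$\|\Delta^2y\|\le2\|\Delta^2w\|+C\|\eta\|. \tag{4.7}$$

*Step 2: the size of $\eta$.* Let $M[k]$ be the centered Hardy–Littlewood maximal function of $|\Delta^2w|$. Fix $k$, and write $\tau=\tau[k]$ and $M=M[k]$.

For each integer $1\le N\le R$, there is a set of $N+1$ consecutive integers that meets $\{k,k+1\}$ and on which $|w|\le\tau$. The mean of the $N$ differences of $w$ on this set has modulus at most $2\tau/N$. Each of these differences is within $(2N+1)M$ of $\Delta w[k]$. Hence
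$$|\Delta w[k]|\le2\tau/N+3NM.$$
If $M\ge\tau$, the choice $N=1$ gives $\eta[k]\le5M$. If $M<\tau$, take $N=\min\{R,\lfloor\sqrt{\tau/M}\rfloor\}$, with $N=R$ when $M=0$. This gives $|\Delta w[k]|\le2\tau/R+7\sqrt{\tau M}$.

In both cases, $\eta[k]\le C(M[k]+a[k]/(\Lambda R^2))$. The maximal operator is bounded on $\ell_2$, so
$$\|\eta\|\le C\big(\|\Delta^2w\|+B/(\Lambda R^2)\big). \tag{4.8}$$

*Step 3: the filters.* Expanding the symbol at the origin, write $H_\ell=\alpha I+\beta\Delta+G_\ell\Delta^2$. Here $\alpha,\beta$ are real and $G_\ell$ is a finitely supported convolution. If $\alpha\ne0$, then (4.5) and (4.6) give
$$\alpha y[k]+\beta\Delta y[k]=\alpha\,\phi_{\tau[k]}\Big(w[k]+\frac\beta\alpha\Delta w[k]\Big)+O(\eta[k]).$$
If $\alpha=0$, we use $|\Delta y|\le2|\Delta w|$. In both cases,
$$|\alpha y+\beta\Delta y|\le2|\alpha w+\beta\Delta w|+C\eta.$$
We may therefore take $e=C\eta+\sum_\ell(2|G_\ell\Delta^2w|+|G_\ell\Delta^2y|)$. Its norm is bounded as claimed by (4.7) and (4.8). □

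**Theorem 4.4.** *Let $s=0$, and suppose that the only zero of the original symbol $\widehat{h_0}$ is a double zero at $\pi$. For arbitrary nonnegative thresholds, if $F$ has a minimizer, then the iterates converge to it in norm.*

*Proof.* Define
$$\Psi_\Lambda(w)=\sum_k\int_0^{w[k]}\phi(t)\,dt.$$
For fixed $w$, dominated convergence gives $\Psi_\Lambda(w)\to\frac12\|w\|^2$ as $\Lambda\to\infty$. Let $T=\lceil e^{17\Lambda}\rceil$. By Theorem 4.1 with $m=2$, we have $\|w_T\|_\infty\le e^{-2\Lambda}$ for large $\Lambda$. Hence $\Psi_\Lambda(w_T)=0$.

For $n\ge1$, (3.2), (4.4) and Lemma 4.1 give $\|\Delta^2w_{n+1}\|\le C\min\{d_n^{1/2},n^{-1/2}\}$. So Lemma 4.4 applies to $w_{n+1}$ with $R=\lceil n^{1/4}\rceil$ and $B=C$. Let $y$ be the resulting sequence. Using $|\phi'|\le2$ and then (4.3), we get
$$\begin{aligned}
|\Psi_\Lambda(w_{n+1})-\Psi_\Lambda(w_n)|
&\le\|w_{n+1}-w_n\|^2+|\langle w_{n+1}-w_n,y\rangle|+\frac C\Lambda\|w_{n+1}-w_n\|\\
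&\le Cd_n+\frac C\Lambda\Big((d_n/n)^{1/2}+\|u_{n+1}-u_n\|\Big).
\end{aligned}$$
By Lemma 4.1 and the Cauchy–Schwarz inequality, the sum of the last bracket over $1\le n<T$ is at most $C(1+\log T)^{1/2}\le C\Lambda^{1/2}$. For fixed $n_0\ge1$ and large $\Lambda$, it follows that
$$\Psi_\Lambda(w_{n_0})\le C\sum_{n\ge n_0}d_n+C\Lambda^{-1/2}.$$
Letting $\Lambda\to\infty$ gives $\|w_{n_0}\|^2\le C\sum_{n\ge n_0}d_n$. The right side tends to zero as $n_0\to\infty$, and Theorem 4.1 finishes the proof. □

## 5. Algorithms for Kernels with a Zero of Higher Order

Let $s=0$ and $p=1$. We assume that $\pi$ is the only zero of $\widehat{h_0}$, that its multiplicity is $m\ge3$, and that some framelet mask has a zero of multiplicity exactly two at $\pi$. We construct a problem for which norm convergence fails.

Move the zero to the origin as in Section 4.3. After relabeling, $\widehat{h_2}$ has an exactly double zero at $0$. By (2.1), after relabeling and a change of sign, $\alpha:=\widehat{h_1}(0)>0$. Let all masks be supported in $[-L,L]$. There is a real $\beta$ such that, for every affine function $y$,
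$$H_1y[k]=\alpha y(k-\beta),\qquad H_2y[k]=0. \tag{5.1}$$

The idea is as follows. Large thresholds in band 2 force the error to be nearly a linear spline. Small thresholds in band 1 impose sign conditions one after another. These turn the error from one hat function to the next, with a summable loss of norm.

### 5.1. Thresholds and Data

Put $X_i=2^{4i^4}$ and $W_i=X_i^{3/4}$. In estimates concerning stage $i$, we write $X=X_i$. The symbol $o(1)$ refers to $i\to\infty$, uniformly in the other indices. Note that $X_{i+l}=X^{1+o(1)}$ for fixed $l$, while $X_{i+1}/X_i\ge2^{16i^3}$.

Let $B_i$ be the piecewise linear hat function supported on $[X_{i-1},X_{i+1}]$ with $B_i(X_i)=1$. Its squared $\ell_2(\mathbb Z)$ norm is comparable to $X_{i+1}$. Put $\varphi_i=(-1)^iB_i/\|B_i\|$. Then
$$|\langle\varphi_i,\varphi_{i+1}\rangle|\le C(X_{i+1}/X_{i+2})^{1/2}\le C2^{-i},\qquad\operatorname{Lip}\varphi_i\le X^{-3/2+o(1)}. \tag{5.2}$$

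For $\xi\in[X_i,X_{i+1}]$, define $\sigma(\xi)>0$ and $\theta(\xi)\in[0,\pi/2]$ by $|\varphi_i(\xi)|=\sigma\sin\theta$ and $|\varphi_{i+1}(\xi)|=\sigma\cos\theta$. For real $b,b'$,
$$(-1)^{i+1}(b\varphi_i+b'\varphi_{i+1})(\xi)=\sigma(-b\sin\theta+b'\cos\theta). \tag{5.3}$$
We have $\sigma=X^{-1/2+o(1)}$. The angle $\theta$ decreases from $\pi/2$ to $0$, and $|\theta'|\le X^{-1+o(1)}$.

Hence, for $i\ge i_1$ with $i_1$ large and for $1\le j\le i^2$, we can choose integers $k_{i,j}$ such that $\xi_{i,j}=k_{i,j}-\beta$ lies in $(X_i,X_{i+1})$ and
$$\Big|\theta_{i,j}-\frac{(2j-1)\pi}{4i^2}\Big|\le\frac\pi{8i^2},\qquad\text{where }\theta_{i,j}=\theta(\xi_{i,j}). \tag{5.4}$$
In this section $j$ counts the steps within a stage. By the bound on $\theta'$, the sites $k_{i,j}$ are at distance at least $X^{1-o(1)}$ from each other and from the nodes. We take $i_1$ so large that these distances exceed $2W_{i+1}+2L+|\beta|$, and that all sites exceed $4L+m$.

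Put
$$\sigma_{i,j}=\sigma(\xi_{i,j}),\qquad\tau_{i,j}=X^{(3m+1)/2}4^{ij},\qquad n_{i,j}=2^i\tau_{i,j},\qquad\lambda_{i,j}=\frac1{\sigma_{i,j}\tau_{i,j}}.$$
Order the pairs $(i,j)$ lexicographically. The successor of $\tau_{i,j}$ is at least $4^i\tau_{i,j}$. So the integers $n_{i,j}$ increase, and
$$n_{i,j}=X^{(3m+1)/2+o(1)},\qquad\lambda_{i,j}=X^{-3m/2+o(1)},\qquad n_{i,j}\sum_{(i',j')>(i,j)}\frac1{\tau_{i',j'}}\le2^{1-i}. \tag{5.5}$$

The positive thresholds all lie on level $-1$, on a set $\Omega=\Omega_1\cup\Omega_2$.

- $\Omega_1$ consists of the positions $k_{i,j}$ in band 1. The threshold there is $\lambda_{i,j}$.
- $\Omega_2$ consists of the positions $k$ in band 2 with $|k-X_i|\ge2W_i$ for all $i\ge1$, and of the positions $|k|\le L+m$ in all bands. The threshold there is a constant $K$, fixed below.

All other thresholds are zero.

**Lemma 5.1.** *For each algorithm, $K$ and $c\in\ell_2(\mathbb Z)$ can be chosen so that $F$ has a minimizer and the following hold whenever $\|u_0\|\le2$.*

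*(a) $f_n$ vanishes on level $-1$ outside $\Omega$.*

*(b) $u_n$ vanishes on $\Omega_2$ for $n\ge1$.*

*(c) $-\lambda_{i,j}\le(-1)^{i+1}f_n^1[k_{i,j}]\le0$ for $n\ge0$.*

*(d) $(-1)^{i+1}u_n^1[k_{i,j}]\ge-C\sigma_{i,j}\tau_{i,j}/n$ for $n\ge1$.*

*Proof.* Choose $z_{i,j}$ with a single nonzero entry, of size at most $C\lambda_{i,j}$ and within distance $L$ of $k_{i,j}$, such that
$$H_1z_{i,j}[k_{i,j}]=(-1)^{i+1}\lambda_{i,j}/2.$$
The sequence $\mathcal A^*\mathcal P_\Omega\mathcal Az_{i,j}$ is supported within distance $3L$ of $k_{i,j}$, and its $\ell_1$ norm is at most $C\lambda_{i,j}$.

When $\zeta^k$ is divided by $(\zeta-1)^m$, the coefficients of the quotient and the remainder have $\ell_1$ norm at most $Ck^m$. Therefore
$$\mathcal A^*\mathcal P_\Omega\mathcal Az_{i,j}=\Delta^m\rho_{i,j}+\kappa_{i,j},$$
where $\kappa_{i,j}$ is supported in $[0,m-1]$ and
$$\|\rho_{i,j}\|+\|\kappa_{i,j}\|\le C\lambda_{i,j}X_{i+1}^m=X^{-m/2+o(1)}.$$
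These bounds are summable. Put
$$z_0=-\sum\kappa_{i,j},\qquad z=z_0+\sum z_{i,j},\qquad\Xi=\mathcal P_\Omega\mathcal Az.$$
Since $\Omega$ contains the positions $|k|\le L+m$ in all bands of level $-1$, we have $\mathcal A^*\mathcal P_\Omega\mathcal Az_0=z_0-H_0^*H_0z_0$. By (4.4),
$$\mathcal A^*\Xi=\Delta^m\sum\rho_{i,j}-H_0^*H_0z_0=H_0^*\rho$$
for some $\rho\in\ell_2(\mathbb Z)$. Also, $\Xi^1[k_{i,j}]=(-1)^{i+1}\lambda_{i,j}/2$. None of this depends on $K$. Fix $K>2\|z\|+4$, so that $2|\Xi_\iota|\le\lambda_\iota$ for every $\iota$.

For Algorithm 3.2, set
$$\tilde v=(\mathcal Az-\Xi)/(\mu\delta),\qquad c=H_0\mathcal A^*\tilde v+\rho/\delta.$$
Then $\gamma=(I-\mathcal A\mathcal A^*)\Xi+\mathcal AH_0^*\rho=\Xi$.

For Algorithm 3.1, set
$$\tilde v=\mathcal Az-\Xi+(\mathcal A'\rho,0,\dots,0),\qquad c=H_0z+\rho.$$
Then $\tilde v\in\mathscr C$ and $\mathcal A^*\tilde v=z$. Hence $\gamma=\mathcal Az-\tilde v$ agrees with $\Xi$ on level $-1$.

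In both cases $\tilde v$ vanishes on $\Omega$ and (3.3) holds. So $\tilde v$ is a minimizer, and on level $-1$ we have
$$D_\iota(t)=\lambda_\iota|t|-2\Xi_\iota t.$$
Outside $\Omega$ this function is zero, which gives (a). On $\Omega_2$ its derivative has modulus greater than $4$ for $t\ne0$. Since $\|f_n\|\le2$, (3.5) gives (b).

At the site $k_{i,j}$ we have $D_\iota(t)=2\lambda_{i,j}\max\{0,-(-1)^{i+1}t\}$. Now (c) follows from (3.5), and (d) follows from (3.4) and $E(u_n)\le C/n$. □

### 5.2. Analysis of the Iterates

The thresholds and the data are now fixed. Define
$$y_{i,j}=\cos\theta_{i,j}\,\varphi_i+\sin\theta_{i,j}\,\varphi_{i+1},\qquad y_{i,j}^\perp=-\sin\theta_{i,j}\,\varphi_i+\cos\theta_{i,j}\,\varphi_{i+1}.$$
The next two lemmas hold for all sufficiently large $i$, uniformly over admissible $u_0$ with $\|u_0\|\le2$.

**Lemma 5.2.** *If $0\le n\le n'\le n_{i,j}$, then $\langle w_{n'}-w_n,y_{i,j}\rangle\ge-C2^{-i}$.*

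*Proof.* Write $y=y_{i,j}$ and $W=W_{i-1}$. Let $\bar y$ be the convolution of $y$ with an even smooth probability density of fixed shape, scaled to have support in $[-W,W]$. Then $\bar y=y$ outside the $W$-neighborhoods of the nodes $X_{i-1},\dots,X_{i+2}$. By (5.2) and (4.4),
$$\|\bar y-y\|\le X^{-3/2+o(1)}W^{3/2}=X^{-3/8+o(1)},\qquad\|H_0\bar y\|\le X^{-3/2+o(1)}W^{3/2-m}.$$
Together with (5.5), the second estimate gives $n_{i,j}\|H_0\bar y\|^2\le X^{-1/4+o(1)}$.

Sum (4.2) for $\bar y$ over the steps from $n$ to $n'-1$. By Lemma 4.1(a), the right sides add up to at most $X^{-1/8+o(1)}$. It remains to bound $-\sum_\ell\langle f_t^\ell,H_\ell\bar y\rangle$ from below for each step $t$.

The indices outside $\Omega$ contribute nothing, by Lemma 5.1(a). On $\Omega_2$ we have $H_\ell\bar y=0$, by (5.1) and because $\bar y$ vanishes near the origin. By (5.1) and Lemma 5.1(c), the site $k_{i',j'}$ contributes
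$$\alpha\,\big|f_t^1[k_{i',j'}]\big|\,(-1)^{i'+1}y(\xi_{i',j'}).$$
There are four cases.

- If $i'\notin\{i-1,i,i+1\}$, the contribution is zero.
- If $i'=i-1$, it is nonnegative, because $(-1)^i\varphi_i\ge0$.
- If $i'=i$ and $j'\le j$, it is nonnegative. Indeed, (5.3) gives $(-1)^{i+1}y(\xi_{i,j'})=\sigma_{i,j'}\sin(\theta_{i,j}-\theta_{i,j'})$.
- In the remaining cases, $(i',j')>(i,j)$ and $|y(\xi_{i',j'})|\le\sigma_{i',j'}$. The contribution is then at least $-\alpha/\tau_{i',j'}$.

By (5.5), the total over all sites and steps is at least $-\alpha2^{1-i}$. Replacing $\bar y$ by $y$ costs at most $X^{-3/8+o(1)}$, which proves the lemma. □

**Lemma 5.3.** *For $n=n_{i,j}$, we have $\langle w_n,y_{i,j}^\perp\rangle\ge-C2^{-i}$.*

*Proof.* Write $w=w_n$. By (3.2), (4.4) and Lemma 4.1,
$$\|w\|\le2,\qquad\|\Delta^mw\|+\|u_n-\mathcal Aw\|\le Cn^{-1/2}. \tag{5.6}$$
We first show that $w$ is close to a linear spline.

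The symbol of $H_2$ divided by that of $\Delta^2$ is a Laurent polynomial coprime to the symbol of $\Delta^{m-2}$. Bézout's identity therefore gives finitely supported convolutions $G,G'$ with
$$\Delta^2=GH_2+G'\Delta^m.$$
Let $\mathcal R$ be the set of $k\ge X_{i-1}$ with $|k-X_l|\ge3W_l$ for all $l$. By Lemma 5.1(b) and (5.6),
$$\|\Delta^2w\|_{\ell_2(\mathcal R)}\le Cn^{-1/2}.$$

Next let $i-1\le l\le i+3$ and $N=6W_l$. If $|k-X_l|<3W_l$, then $k+N,\dots,k+(m-2)N$ lie in $\mathcal R$. The difference of order $m-2$ and step $N$ of the sequence $\Delta^2w$ has norm at most $N^{m-2}\|\Delta^mw\|$. Solving for the term at $k$ in this difference gives
$$\|\Delta^2w\|_{\ell_2(|k-X_l|<3W_l)}\le CW_l^{m-2}n^{-1/2}.$$

Let $\bar w=\sum_{l=i-1}^{i+3}b_l\varphi_l$ interpolate $w$ at the nodes $X_{i-1},\dots,X_{i+3}$. The Green's function of the second difference on an interval is bounded by the distance from its pole to the endpoints. So, on $[X_l,X_{l+1}]$,
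$$|w-\bar w|\le\sum_{X_l<k<X_{l+1}}\min\{k-X_l,\ X_{l+1}-k\}\,|\Delta^2w[k-1]|.$$
Apply the Cauchy–Schwarz inequality separately on $\mathcal R$ and near the nodes. On $[X_{i-1},X_{i+3}]$ we obtain
$$|w-\bar w|\le C\big(X_{i+3}^{3/2}+W_{i+3}^{m-1/2}\big)n^{-1/2}\le X^{-5/8+o(1)}. \tag{5.7}$$
Here we used $n\ge X^{(3m+1)/2}$ and $m\ge3$.

On this interval, $w-\bar w$ therefore has $\ell_2$ norm at most $X^{-1/8+o(1)}$, and $\bar w$ has norm at most $3$. An affine function on $[X_l,X_{l+1}]$ has norm at least $C^{-1}X_{l+1}^{1/2}$ times its modulus at $X_l$. Hence $|b_l|\le C$ for $i-1\le l\le i+2$. By (5.2),
$$\langle w,\varphi_l\rangle=b_l+O(2^{-i}),\qquad l=i,\ i+1.$$
Now (5.3) gives
$$\langle w,y_{i,j}^\perp\rangle=(-1)^{i+1}\bar w(\xi_{i,j})/\sigma_{i,j}+O(2^{-i}).$$
By (5.1), (5.6) and (5.7),
$$\big|\alpha\bar w(\xi_{i,j})-u_n^1[k_{i,j}]\big|\le X^{-5/8+o(1)}.$$
Since $\sigma_{i,j}=X^{-1/2+o(1)}$ and $\tau_{i,j}/n=2^{-i}$, Lemma 5.1(d) finishes the proof. □

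We state the conclusion in terms of the original symbols.

**Theorem 5.1.** *Let $s=0$ and $p=1$. Suppose that $\pi$ is the only zero of $\widehat{h_0}$, that its multiplicity is at least three, and that some $\widehat{h_\ell}$ has a zero of multiplicity exactly two at $\pi$. For each of Algorithms 3.1 and 3.2, there are data, bounded nonnegative thresholds and an initial approximation such that $F$ has a unique minimizer and the iterates converge to it weakly but not in norm.*

*Proof.* Take the problem of Lemma 5.1. For large $i_0$, put $y=y_{i_0,1}$ and
$$u_0=(0,H_1y,\dots,H_ry).$$
This vector is admissible, and $\|u_0\|\le\|y\|\le2$. Since $\|H_0y\|\le C\|\Delta y\|$, (5.2) gives
$$\langle w_0,y\rangle=\|y\|^2-\|H_0y\|^2\to1\qquad(i_0\to\infty).$$

Let $J_{i,j}=\langle w_{n_{i,j}},y_{i,j}\rangle$. For $j<i^2$,
$$y_{i,j+1}=\cos\vartheta\,y_{i,j}+\sin\vartheta\,y_{i,j}^\perp,\qquad0<\vartheta=\theta_{i,j+1}-\theta_{i,j}\le Ci^{-2}.$$
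Apply Lemma 5.3 at time $n_{i,j}$, and then Lemma 5.2 for the pair $(i,j+1)$. Since $1-\cos\vartheta\le Ci^{-4}$, we get
$$J_{i,j+1}\ge J_{i,j}-Ci^{-4}.$$
By (5.4), both $y_{i,i^2}$ and $y_{i+1,1}$ are within $Ci^{-2}$ of $\varphi_{i+1}$. Lemma 5.2 then gives
$$J_{i+1,1}\ge J_{i,i^2}-Ci^{-2}.$$
The same lemma gives $J_{i_0,1}\ge\langle w_0,y\rangle-C2^{-i_0}$.

The loss in stage $i$ is thus at most $Ci^{-2}$, with $C$ independent of $i_0$. For large $i_0$, it follows that $J_{i,j}\ge1/2$ for all $i\ge i_0$. Hence $\|w_{n_{i,j}}\|\ge1/4$, and norm convergence fails. Uniqueness and weak convergence follow from Theorem 4.1. □

**Corollary 5.1.** *Let $s=0$ and $p=1$. Say that a framelet system has the norm convergence property if the iterates converge in norm for all initial approximations, and for all data and nonnegative thresholds for which $F$ has a minimizer. The following hold for each algorithm.*

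*(a) The B-spline system (2.2) has this property if and only if $m\le2$.*

*(b) Let $h_0$ be the low pass mask of a system satisfying (2.1), and suppose that $\widehat{h_0}$ vanishes only at $\pi$, with multiplicity $m$. All such systems with low pass mask $h_0$ have this property if and only if $m\le2$.*

*Proof.* Sufficiency follows from Theorems 4.3 and 4.4. Let $m\ge3$. In (2.2), the symbol $\widehat{h_{m-2}}$ has an exactly double zero at $\pi$, so Theorem 5.1 proves (a).

For (b), take any system with low pass mask $h_0$, and choose $\ell$ with $\widehat{h_\ell}(\pi)\ne0$. Let $b_0,b_1,b_2$ be the masks (2.2) of order two. Replace $\widehat{h_\ell}(\omega)$ by the three symbols $\widehat{h_\ell}(\omega)\widehat{b_t}(2\omega)$, $t=0,1,2$. This preserves (2.1), and the symbol with $t=2$ has an exactly double zero at $\pi$. Theorem 5.1 applies to the new system. □
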